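# Penalty Ranges and the Local Speed of Synchronous Projective Hedging on Stochastic Linear Programs

Claude

*Autonomous unpublished manuscript*

## Abstract

The projective hedging method of Eckstein, Watson, and Woodruff converges for any penalty parameters drawn from a fixed interval $[\underline\rho,\bar\rho]$. We determine how much local speed this freedom can provide when every scenario is solved at every iteration. Consider any two-stage stochastic linear program with bounded scenario feasible sets, $m$ first-stage variables, $n\ge 4m$ equally likely scenarios, and a unique primal-dual solution, and let $\beta=\bar\rho/\underline\rho$. From some points arbitrarily near the solution, halving the error takes $\Omega(1+\sqrt{n/\beta})$ iterations. This holds for every scaling parameter, every choice of scenario-dependent penalties in the interval, and all relaxation factors bounded away from 2. Near the solution, a cycle of three penalties attains this order up to a condition number $\kappa$ determined by at most $m$ of the scenarios. In particular, the cycle $1,\sqrt n,1/\sqrt n$ locally halves the error in $O(\kappa)$ iterations. Progressive hedging needs at least $n$ iterations in the worst case, for every prescribed sequence of scalar penalties. We also give corresponding bounds for multistage trees.

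## 1 Introduction

Asynchronous projective hedging (APH) is a scenario decomposition method proposed by Eckstein, Watson, and Woodruff [8] as an alternative to progressive hedging (PH) [15]. An APH iteration has three parts:

1. Optimize some or all of the scenarios, each with a multiplier term and a quadratic penalty.
2. Combine the results into a halfspace containing all primal-dual solutions.
3. Take a relaxed projection onto that halfspace, in a norm set by a scaling parameter $\gamma$.

Besides permitting asynchronous operation, the convergence theory in [8] lets the penalty $\rho_{ik}$ vary arbitrarily with the scenario $i$ and the iteration $k$, within some interval $[\underline\rho,\bar\rho]$. The `ssn` experiments in [8] leave this freedom unused, setting the penalties, the relaxation factors, and $\gamma$ to 1. With those values, an APH iteration that solves every scenario is exactly a PH iteration. We ask how far other choices can improve on it.

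We study linear problems with bounded scenario feasible sets and a unique primal-dual solution. Our measure of speed is the number of iterations needed to halve the distance to the solution, from the worst starting point near it. For two stages, $m$ first-stage variables, and $n\ge4m$ equally likely scenarios, the results are as follows, with $\beta=\bar\rho/\underline\rho$:

- PH needs at least $n$ iterations, for every prescribed sequence of scalar penalties (Proposition 4).
- Synchronous APH with relaxation factors bounded away from 2 needs $\Omega(1+\sqrt{n/\beta})$ iterations (Proposition 5). This holds on every such instance, even if the parameters are chosen with full knowledge of the problem and its solution.
- A cycle of three penalties, common to all scenarios, needs $O(\kappa(1+\sqrt{n/\beta}))$ iterations (Propositions 7 and 8). The cycle $1,\sqrt n,1/\sqrt n$, which uses no information other than $n$, needs $O(\kappa)$ (Proposition 6).

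Here $\kappa$ is the condition number of a sum of at most $m$ projection matrices, and it equals 1 when $m=1$. For bounded $\kappa$, the best halving time is therefore of exact order $1+\sqrt{n/\beta}$. A penalty ratio of order $n$ is then both necessary and sufficient to remove the dependence on the number of scenarios.

PH is slow because at most $m$ scenario costs are nondifferentiable at the solution, and averaging dilutes their influence by a factor of $n$. The APH projection can undo this dilution. A large penalty makes it take a long primal step, and a small penalty makes it take a long dual step.

The upper bounds are local. They eventually apply from every starting point, but we do not bound the time needed to reach the region where they hold. The lower bound concerns synchronous operation, and we do not claim it for runs that reuse old subproblem solutions.

## 2 Related Work

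APH belongs to the projective splitting family [6, 7]. That the family contains a Douglas-Rachford-type method as a special case goes back to [7]. Johnstone and Eckstein [11] prove convergence rates for synchronous projective splitting, including a linear rate under strong monotonicity and cocoercivity. Their constants deteriorate as the penalty interval widens. We know of no earlier lower bound in terms of the ratio of its endpoints, or of a proof that widening it can remove the dependence on $n$.

The rate of Douglas-Rachford splitting for two subspaces is the cosine of their Friedrichs angle [3]. The same rate holds locally for nondegenerate polyhedral problems, including product-space formulations [12]. Section 4 uses this standard linearization and the two-subspace decomposition of Halmos [10].

Several modified algorithms improve the dependence on a small angle or error-bound constant from quadratic to linear. Examples are optimally relaxed alternating projections [9] and restarted methods for linear programming [1]. In our two-stage setting, the sine of the Friedrichs angle is at most $1/\sqrt n$, so an improvement of this kind gives an iteration bound of order at least $\sqrt n$. For bounded $\kappa$, Proposition 6 improves on that order without modifying APH.

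For feasibility problems, the idea of undoing the dilution caused by averaging is due to Pierra [13], and our large-penalty iterations resemble his extrapolated steps. Rates depending only on a ratio of extreme eigenvalues are known for subspace intersection [4] and for distributed linear equations [2]. The dependence on that ratio in [2] is better than ours, but neither method applies directly to a stochastic program whose active constraints are unknown. Recently, Buscaglia, Lotito, and Parente [5] reported numerical gains over tuned PH for another generalization of it.

## 3 Notation and Problem Setup

Consider a scenario tree with at least two stages and with leaves $i\in1..n$ of probabilities $\pi_i>0$. Let $\pi_{\min}=\min_i\pi_i$, and let $\bar\pi$ be the largest conditional probability of a leaf given its parent. By the *uniform two-stage case* we mean two stages with $\pi_i=1/n$, so that $\pi_{\min}=\bar\pi=1/n$.

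Let $m\ge1$ be the number of variables in a scenario, excluding the last stage. Give $\mathcal Z=(\mathbb R^m)^n$ the inner product $\langle a,b\rangle=\sum_i\pi_ia_i^\top b_i$ and its norm $\|\cdot\|$. We write $|\cdot|$ for the unweighted Euclidean norm, and $\mathcal N\subseteq\mathcal Z$ for the nonanticipativity subspace.

Let $f_i:\mathbb R^m\to\mathbb R\cup\{+\infty\}$ be the cost of scenario $i$ after minimizing over its last-stage variables. The problem is to minimize $F(z)=\sum_i\pi_if_i(z_i)$ over $\mathcal N$. In our inner product, $\partial F(z)=\prod_i\partial f_i(z_i)$. A *primal-dual solution* is a pair $p^*=(z^*,w^*)\in\mathcal N\times\mathcal N^\perp$ with $-w^*\in\partial F(z^*)$.

The following assumption is in force throughout.

**Assumption 1** *Each scenario is a linear program with a nonempty bounded feasible set, there is exactly one primal-dual solution $p^*$, and $m\bar\pi\le1/4$.*

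An example is the uniform newsvendor problem with $f_i(z)=az+\max\{d_i-z,0\}$ on $[0,B]$, where $n\ge4$, the demands $d_i\in(0,B)$ are distinct, $0<a<1$, and $an$ is not an integer.

APH with scaling parameter $\gamma$ measures distance by $(\gamma\|z\|^2+\|w\|^2)^{1/2}$. Dividing the costs, multipliers, and penalties by $\sqrt\gamma$ turns it into APH with $\gamma=1$, without changing relative errors or penalty ratios. We therefore set $\gamma=1$ and write $\|p\|^2=\|z\|^2+\|w\|^2$.

Given penalties $\rho_i>0$ and a relaxation factor $\nu\in(0,2)$, a *synchronous iteration* maps $p=(z,w)\in\mathcal N\times\mathcal N^\perp$ to $p^+$ by

$$
\begin{aligned}
x_i&=\arg\min_{\xi}\Big\{f_i(\xi)+w_i^\top\xi+\tfrac{\rho_i}{2}|\xi-z_i|^2\Big\}, & y_i&=w_i+\rho_i(x_i-z_i),\\
u&=\operatorname{proj}_{\mathcal N^\perp}x, & v&=\operatorname{proj}_{\mathcal N}y,\\
\phi&=\langle z-x,w-y\rangle, & \tau&=\|u\|^2+\|v\|^2,\\
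\theta&=\nu\phi/\tau, & p^+&=(z+\theta v,\;w+\theta u),
\end{aligned}\tag{1}
$$

with $\theta=0$ if $\tau=0$. This is Algorithm 2 of [8] with all scenarios selected and no delays. By [8, Propositions 7 and 10], the iterates $p^k$ converge to $p^*$ from every starting point if the penalties stay in a compact subset of $(0,\infty)$ and the relaxation factors stay in a compact subset of $(0,2)$.

If all scenarios share one penalty $\rho$, then $x-z=u+v/\rho$, and so

$$
\theta=\nu\,\frac{\rho\|u\|^2+\rho^{-1}\|v\|^2}{\|u\|^2+\|v\|^2}\qquad\text{when }\tau>0.\tag{2}
$$

PH computes the same $u$ and $v$, but sets $p^+=(z+v/\rho,\,w+\rho u)$. By (2), the two methods agree when $\rho=\nu=1$.

Finally, replacing each $f_i(\xi)$ by $f_i(z_i^*+\xi)+(w_i^*)^\top\xi$ merely translates the iterates of either method. From here on we thus take $p^*=0$, so that $\|p\|$ is the error.

## 4 The Iteration near the Solution

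Let $U_i$ be the subspace parallel to the affine hull of $\partial f_i(0)$, and let $P_i$ be the orthogonal projector onto it. Set $U=\prod_iU_i$, with projector $P=\operatorname{diag}(P_i)$, and let $P^\perp=\mathrm{Id}-P$. The operator $R=\operatorname{diag}(\rho_i\mathrm{Id})$ commutes with $P$.

**Proposition 2** *We have $\mathcal N\cap U^\perp=\mathcal N^\perp\cap U=\{0\}$. For every interval $[\underline\rho,\bar\rho]\subset(0,\infty)$, there is a ball $\mathcal B$ centered at $0$ such that, if $p\in\mathcal B$ and all penalties lie in the interval, then*

$$
x=P^\perp(z-R^{-1}w),\qquad y=P(w-Rz).\tag{3}
$$

**Proof.** Since $F$ is polyhedral, for all small $\xi$ we have

$$F(\xi)=F(0)+\sup\{\langle a,\xi\rangle\mid a\in\partial F(0)\}.$$

The origin is the only minimizer of $F$ on $\mathcal N$, so this supremum is positive for all nonzero $\xi\in\mathcal N$. Hence $0$ is interior to $\operatorname{proj}_{\mathcal N}\partial F(0)$ in $\mathcal N$. This gives $\operatorname{proj}_{\mathcal N}U=\mathcal N$, or equivalently $\mathcal N\cap U^\perp=\{0\}$.

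Linear maps commute with relative interiors [14, Theorem 6.6], so $\operatorname{ri}\partial F(0)$ meets $\mathcal N^\perp$. Uniqueness of the dual solution forces $0\in\operatorname{ri}\partial F(0)$, and then also $\mathcal N^\perp\cap U=\{0\}$.

For small $x\in U^\perp$ and $y\in U$, we now have $F(x)=F(0)$, $-y\in\partial F(0)$, and $\langle x,y\rangle=0$. Together these imply $-y\in\partial F(x)$. When $p$ is small, the vectors in (3) are of this kind and satisfy $y=w+R(x-z)$. They therefore meet the optimality conditions of the subproblems in (1). □

Below, $\mathcal B$ always denotes this ball for the penalty interval in use. Let $\ell=\|p^+-p\|$ be the step length. From (1), (3), and $\langle z,w\rangle=\langle x,y\rangle=0$, we obtain

$$
\phi=\langle Pz,RPz\rangle+\langle P^\perp w,R^{-1}P^\perp w\rangle=-\langle z,v\rangle-\langle w,u\rangle,\tag{4}
$$

$$
\ell^2=\nu\theta\phi,\qquad\|p^+\|^2=\|p\|^2-(2-\nu)\theta\phi.\tag{5}
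$$

In particular, APH never leaves $\mathcal B$.

Let $Q$ be the restriction of $\operatorname{proj}_{\mathcal N}P$ to $\mathcal N$. Since $\langle z,Qz\rangle=\|Pz\|^2$, Proposition 2 shows that $Q$ is positive definite. Denote its eigenvalues by $s_1^2\le\dots\le s_r^2$, where $s_j>0$ and $r=\dim\mathcal N$, and define

$$\kappa=s_r^2/s_1^2,\qquad c_j=(1-s_j^2)^{1/2}.$$

**Proposition 3** *We have $\pi_{\min}\le s_r^2\le m\bar\pi\le1/4$. In the uniform two-stage case, $Q=\frac1n\sum_iP_i$, at most $m$ terms of this sum are nonzero, and $s_1^2\le1/n$.*

**Proof.** Let $S$ be the set of leaves with a given parent. Every $z\in\mathcal N$ is constant on $S$. If $\eta_i\in U_i$ and $\sum_{i\in S}\pi_i\eta_i=0$, then extending $\eta$ by zeros gives an element of $\mathcal N^\perp\cap U$, so $\eta=0$. Thus $\sum_{i\in S}\dim U_i\le m$, and at most $m$ of these subspaces are nonzero. For $z\in\mathcal N$, it follows that

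$$\sum_{i\in S}\pi_i|P_iz_i|^2\le m\bar\pi\sum_{i\in S}\pi_i|z_i|^2 .$$

Summing over parents gives $s_r^2\le m\bar\pi$. Placing one unit vector from a nonzero $U_i$ in every scenario gives $z\in\mathcal N$ with $\|z\|=1$ and $\|Pz\|^2\ge\pi_{\min}$. In the uniform two-stage case, $Q$ is $m\times m$ and has trace at most $m/n$, so $s_1^2\le1/n$. □

Take orthonormal eigenvectors $e_j$ of $Q$ and set $g_j=(s_j^2e_j-Pe_j)/(s_jc_j)$. The $g_j$ are orthonormal, lie in $\mathcal N^\perp$, and satisfy

$$
Pe_j=s_j^2e_j-s_jc_jg_j,\qquad P^\perp g_j=s_jc_je_j+s_j^2g_j.\tag{6}
$$

Both vectors in (6) have norm $s_j$. Write

$$z=\sum_j\zeta_je_j,\qquad w=\sum_j\omega_jg_j+\hat w,$$

with $\hat w$ orthogonal to every $g_j$. We call $q_j=(\zeta_j,\omega_j)$ *mode* $j$. By (6), $P\hat w$ is orthogonal to $\mathcal N$, so Proposition 2 gives $P\hat w=0$.

With a common penalty $\rho$, the iteration in $\mathcal B$ now reads

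$$
q_j^+=q_j+\theta s_jA_jq_j,\qquad A_j=\begin{pmatrix}-\rho s_j&-c_j\\c_j&-s_j/\rho\end{pmatrix},\qquad\hat w^+=(1-\theta/\rho)\hat w,\tag{7}
$$

$$
\phi=\sum_js_j^2\Big(\rho\zeta_j^2+\frac{\omega_j^2}{\rho}\Big)+\frac{\|\hat w\|^2}{\rho},\qquad\tau=\sum_js_j^2|A_jq_j|^2+\frac{\|\hat w\|^2}{\rho^2}.\tag{8}
$$

By (2), an iteration with $\rho=\nu=1$ sets $\hat w$ to zero. Later iterations with common penalties keep it there.

We can now see that varying the penalty on a prescribed schedule does not help PH.

**Proposition 4** *For any prescribed scalar penalties $\rho_0,\dots,\rho_{k-1}>0$, there are arbitrarily small $p^0\ne0$ from which PH gives $\|p^k\|\ge c_1^k\|p^0\|$. Halving the error from all points near the solution therefore requires $k\ge1/s_1^2$, which is at least $n$ in the uniform two-stage case.*

**Proof.** By (3) and (6), a PH iteration near $0$ acts on mode 1 through the matrix

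$$\begin{pmatrix}c_1^2&-s_1c_1/\rho\\ \rho s_1c_1&c_1^2\end{pmatrix},$$

whose determinant is $c_1^2$ for every $\rho$. A product of $k$ such matrices has norm at least $c_1^k$. Take $p^0$ along a vector attaining this norm, small enough that (3) holds for $k$ iterations. Since $s_1^2\le1/4$, the inequality $(1-s_1^2)^k\le1/4$ implies $k\ge1/s_1^2$. □

## 5 A Lower Bound for All Synchronous Parameter Rules

Scenario-dependent penalties couple the modes, so a lower bound cannot simply follow one of them in isolation. The proof below instead uses the total error in all other components to limit what any rule can gain from this coupling.

**Proposition 5** *Let $0<\underline\rho\le\bar\rho$, $\beta=\bar\rho/\underline\rho$, and $0<\bar\nu<2$. Let $p^0\in\mathcal B$ be a positive multiple of $(0,g_1)$ if $\underline\rho\bar\rho\ge1$, and of $(e_1,0)$ otherwise. Then every synchronous run with $\rho_{ik}\in[\underline\rho,\bar\rho]$ and $0<\nu_k\le\bar\nu$ satisfies*

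$$
\|p^k\|\ge\tfrac34\|p^0\|\qquad\text{for all }\;k<\frac{(2-\bar\nu)^2}{384\,s_1\sqrt\beta}.
$$

*In the uniform two-stage case, this includes all $k<\frac{(2-\bar\nu)^2}{384}\sqrt{n/\beta}$.*

**Proof.** The iteration given by (1) and (3) is positively homogeneous, so we may normalize $\|p^0\|=1$. Drop the subscript 1 from $s,c,e,g,\zeta,\omega$, and set $\varepsilon=2-\bar\nu$ and $\lambda=s\sqrt\beta$. If $\lambda>\varepsilon/16$, the claim concerns only $k=0$. We thus assume $\lambda\le\varepsilon/16$.

We first bound the total progress of the run. By (3) and (6),

$$
\langle v,e\rangle=-sc\,\omega-\langle Pe,RPz\rangle,\qquad
\langle u,g\rangle=sc\,\zeta-\langle P^\perp g,R^{-1}P^\perp w\rangle .
$$

Let $\phi_z=\langle Pz,RPz\rangle$ and $\phi_w=\langle P^\perp w,R^{-1}P^\perp w\rangle$, so that $\phi=\phi_z+\phi_w$. The Cauchy-Schwarz inequality gives

$$
|\langle v,e\rangle+sc\,\omega|\le s\sqrt{\bar\rho\,\phi_z},\qquad
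|\langle u,g\rangle-sc\,\zeta|\le s\sqrt{\phi_w/\underline\rho}.\tag{9}
$$

The terms $\pm sc\,\zeta\omega$ cancel in $\zeta\langle v,e\rangle+\omega\langle u,g\rangle$, and therefore

$$
|\zeta\langle v,e\rangle+\omega\langle u,g\rangle|\le\sqrt{\psi\phi},\qquad\text{where }\;\psi=s^2\big(\bar\rho\zeta^2+\omega^2/\underline\rho\big).
$$

Let $\tilde p=p-(\zeta e,\omega g)$ be the part of $p$ outside mode 1. By (4), its inner product with $(v,u)$ is at most $\sqrt{\psi\phi}-\phi$. Using (5),

$$
\|\tilde p^+\|^2-\|\tilde p\|^2\le2\theta\big(\sqrt{\psi\phi}-\phi\big)+\nu\theta\phi\le\theta\Big(\frac{2\psi}{\varepsilon}-\frac{\varepsilon\phi}{2}\Big).
$$

Since $\tilde p^0=0$, summation yields, for every $K$,

$$
\sum_{k<K}\theta_k\phi_k\le\frac4{\varepsilon^2}\sum_{k<K}\theta_k\psi_k.\tag{10}
$$

Now suppose that $\underline\rho\bar\rho\ge1$, so $(\zeta^0,\omega^0)=(0,1)$. Put $\mu=(\underline\rho\bar\rho)^{-1/2}\le1$, and let $K$ be the first index with $|\zeta^K|>\mu/4$ or $\omega^K<3/4$. We have $\|p^k\|\ge3/4$ for $k<K$, so it suffices to bound $K$ from below when it is finite.

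For $k<K$, we have $|\omega^k|\le1$ by (5), and hence

$$\psi_k\le2s^2/\underline\rho=2s\mu\lambda=2\lambda^2/\bar\rho .$$

If $\bar\rho\phi_k\le1/16$, then (9) and $c\ge\sqrt3/2$ give $\|v^k\|\ge s(3c-1)/4\ge s/3$, so $\theta_k\le3\ell_k/s$. Otherwise, $\psi_k\le32\lambda^2\phi_k$. In both situations,

$$
\theta_k\psi_k\le6\mu\lambda\,\ell_k+32\lambda^2\theta_k\phi_k.\tag{11}
$$

Let $L=\sum_{k<K}\ell_k$. Inserting (11) into (10) and using $128\lambda^2/\varepsilon^2\le1/2$ gives $\sum_{k<K}\theta_k\phi_k\le48\mu\lambda L/\varepsilon^2$. By (5),

$$
L^2\le K\sum_{k<K}\ell_k^2\le\frac{96K\mu\lambda L}{\varepsilon^2}.
$$

The definition of $K$ implies $L\ge\mu/4$, so $K\ge\varepsilon^2/(384\lambda)$, as required.

If $\underline\rho\bar\rho<1$, put $\mu=(\underline\rho\bar\rho)^{1/2}$ and exchange $\zeta$ and $\omega$ in the definition of $K$. For $k<K$, we then have

$$\psi_k\le2s^2\bar\rho=2s\mu\lambda=2\lambda^2\underline\rho .$$

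If $\phi_k/\underline\rho\le1/16$, the second inequality in (9) gives $\|u^k\|\ge s/3$. Otherwise, $\psi_k\le32\lambda^2\phi_k$. Thus (11) holds again, and the rest of the argument is unchanged. □

The initial error in this proof is purely dual or purely primal, and that same component keeps three quarters of its size. The conclusion therefore does not depend on how primal and dual errors are weighted.

## 6 Cycling Through Three Penalties

In this section $\nu=1$ and all scenarios share the same penalty. By (5), each iteration then reduces $\|p\|^2$ by exactly $\ell^2$, where $\ell=\phi/\sqrt\tau$. We begin with a wide penalty interval, for which the argument is short.

**Proposition 6** *Let $\Lambda\ge1/s_r$, as is the case whenever $\Lambda\ge\pi_{\min}^{-1/2}$. From any $p^0\in\mathcal B$, three synchronous iterations with $\nu=1$ and penalties $1,\Lambda,1/\Lambda$ give*

$$\|p^3\|^2\le\Big(1-\frac1{64\kappa}\Big)\|p^0\|^2 .$$

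**Proof.** The first iteration sets $\hat w=0$ and does not increase the error. We may assume $p^1\ne0$. At $p^1$, let

$$X^2=\sum_js_j^2\zeta_j^2,\qquad Y^2=\sum_js_j^2\omega_j^2,\qquad W^2=X^2+Y^2\ge s_1^2\|p^1\|^2 .$$

For $\rho=\Lambda^{\pm1}$, we have $\|A_j\|\le1+\Lambda s_r\le2\Lambda s_r$. By (8), the second step has length at least $X^2/(2s_rW)$. Likewise, the third has length at least $Y'^2/(2s_rW')$, where primes denote values at $p^2$.

Suppose the second step is shorter than $W/(8s_r)$. Then $X<W/2$, so $Y>0.86\,W$, and the step changes each of $Y$ and $W$ by less than $W/8$. Thus $Y'\ge0.7\,W$ and $W'\le1.2\,W$, so the third step is longer than $W/(8s_r)$. In either case,

$$\|p^3\|^2\le\|p^1\|^2-\frac{W^2}{64s_r^2}\le\Big(1-\frac1{64\kappa}\Big)\|p^1\|^2 .\qquad\square$$

These three iterations may also be inserted into an asynchronous run. Once every scenario has been solved at least once, each APH halfspace contains the solution, so no iteration increases the error. After the run enters $\mathcal B$, every inserted triple contributes the factor in Proposition 6.

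The next result covers narrower intervals. Its proof, in Appendix A, is longer because a single cycle may now make very little progress.

**Proposition 7** *Let $2\le\Lambda\le1/s_r$ and $1\le\beta\le\Lambda^2$. Run synchronous APH with $\nu=1$, repeating the penalties*

$$\Lambda,\qquad\max\{1,\Lambda/\beta\},\qquad\Lambda/\beta .$$

*Then, for every $p^0\in\mathcal B$ and $k\ge0$,*

$$\|p^{3k}\|^2\le2\exp\big(-3\cdot10^{-8}\sqrt\beta\,\Lambda s_1^2\,k\big)\,\|p^0\|^2 .$$

The numerical constant is very small and we have not tried to optimize it, so the content of this proposition is the order of the exponent. By Proposition 3, one may always take $\Lambda=(m\bar\pi)^{-1/2}$, which requires no information about the solution. The exponent $s_1^2$ of PH is then multiplied by a factor of order $\sqrt{\beta/(m\bar\pi)}$, whatever the value of $\kappa$.

To combine the bounds, fix $\bar\nu\in[1,2)$. Define $\mathcal K(\beta)$ as the least $K$ for which some interval with $\bar\rho/\underline\rho\le\beta$ has the following property: from every point sufficiently near the solution, some run of $K$ synchronous iterations with penalties in that interval and $\nu_k\le\bar\nu$ halves the error. Since the interval may be placed anywhere, this definition also optimizes over $\gamma$.

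**Proposition 8** *There is an absolute constant $C$ such that, for all $\beta\ge1$,*

$$
\frac{(2-\bar\nu)^2}{768}\Big(1+\frac1{s_1\sqrt\beta}\Big)\le\mathcal K(\beta)\le C\Big(\kappa+\frac{\sqrt\kappa}{s_1\sqrt\beta}\Big).
$$

*In the uniform two-stage case,*

$$
\frac{(2-\bar\nu)^2}{768}\Big(1+\sqrt{n/\beta}\Big)\le\mathcal K(\beta)\le C\kappa\Big(1+\sqrt{n/\beta}\Big).
$$

**Proof.** The lower bound is obtained by averaging $\mathcal K(\beta)\ge1$ with the bound from Proposition 5. For the upper bound, apply Proposition 7 with $\Lambda=1/s_r$ and with $\beta'=\min\{\beta,\Lambda^2\}$ in place of $\beta$. The number of cycles needed is at most a constant times

$$\frac1{\sqrt{\beta'}\Lambda s_1^2}=\max\Big\{\kappa,\frac{\sqrt\kappa}{s_1\sqrt\beta}\Big\}.$$

In the uniform two-stage case, Proposition 3 gives $\sqrt n\le1/s_1\le\sqrt{\kappa n}$. □

For the newsvendor problems of Section 3, $\kappa=1$. For fixed $\bar\nu$, the two bounds then agree up to a constant factor for all $n\ge4$ and $\beta\ge1$.

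## 7 Possible Further Work

The bounds in Proposition 8 differ in their dependence on $\kappa$. The gap matters most on multistage trees, where $\kappa$ can grow with the size of the tree. The radius of $\mathcal B$ depends on the instance and on the penalty interval, and it remains to be seen whether penalty cycles help or hinder the method before it reaches $\mathcal B$. We have not tested them computationally.

Assumption 1 excludes problems with nonunique multipliers, which typically arise when an active first-stage constraint is repeated in every scenario. Such problems deserve a separate analysis. Finally, the proof of Proposition 5 needs every subproblem to be solved at the current iterate, and we leave open whether a carefully chosen asynchronous schedule can beat that bound.

## A Proof of Proposition 7

A cycle makes little progress only when most of the suitably weighted error lies in modes near their dual axes. Every mode rotates in a fixed direction, however, so it cannot stay there. We add to $\|p\|^2$ a bounded correction that records this rotation, in the spirit of the modified Lyapunov functions of [16].

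**Proof.** We may assume that none of $p^0,\dots,p^{3k}$ is zero. Modes that are initially zero remain so and are omitted. Put $\sigma_j=\Lambda s_j\le1$ and $\delta=\sqrt\beta/\Lambda\le1$, and define a norm $E$ by

$$E(p)^2=\sum_j\sigma_j^2|q_j|^2+\|\hat w\|^2,\qquad\text{so that }\;\sigma_1\|p\|\le E(p)\le\|p\| .$$

All three penalties lie in $[1/\Lambda,\Lambda]$. By (2), the normalized stepsize $H=\theta/\Lambda$ therefore lies in $(0,1]$. The diagonal entries of $A_j$ lie in $[-1,0]$, so $\|A_j\|\le2$. Since $\det A_j=1$, we also have $|A_jq|\ge|q|/2$. By (8),

$$
\Lambda^2\tau\ge E(p)^2/4,\qquad\text{and}\qquad\Lambda^2\tau\le4E(p)^2\;\text{ if }\rho=\Lambda\text{ or }\hat w=0.\tag{12}
$$

Fix one cycle of three iterations. Let $H_1,H_2,H_3$ be its normalized stepsizes, $h\le3$ their sum, and $D$ the decrease in $\|p\|^2$ over the cycle. Let $E$ denote the value of $E(p)$ at its start.

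*Progress in one cycle.* Let $L$ be the total length of the three steps. The value of $E(p)$ stays at least $E-L$ during the cycle, and each step has length $H\Lambda\sqrt\tau$. By (12), $L\ge h(E-L)/2$, so $L\ge hE/5$ and

$$D\ge L^2/3\ge h^2E^2/75.\tag{13}$$

*Rotation of the modes.* Write $q_j=|q_j|(-\sin\chi_j,\cos\chi_j)$ and $q_j^\perp=(-\omega_j,\zeta_j)$. Then

$$(q_j^\perp)^\top A_jq_j=c_j|q_j|^2+(\rho s_j-s_j/\rho)\zeta_j\omega_j .$$

Because $c_j\ge\sqrt3/2$ and $|\rho s_j-s_j/\rho|\le1$, this lies between $|q_j|^2/3$ and $3|q_j|^2/2$. With $t=H\sigma_j\le1$, equation (7) thus takes the form

$$q_j^+=(1-t\alpha)q_j+t\alpha'q_j^\perp,\qquad\alpha\in[0,1],\quad\alpha'\in[\tfrac13,\tfrac32].$$

The angle $\chi_j$ increases by at least $\arctan(t/3)\ge t/4$. It increases by at most $3t$ if $t\le1/2$, and by at most $\pi/2\le4t$ otherwise. Its total increase over the cycle therefore satisfies

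$$\sigma_jh/4\le\Delta\chi_j\le4\sigma_jh.\tag{14}$$

Throughout the cycle, $|q_j|$ also stays between $1-h$ and $\exp(2h)$ times its initial value.

*The correction term.* Let $G$ be the continuous function of period $\pi$ that equals $\arctan(\chi/\delta)$ on $[-1,1]$ and is affine on $[1,\pi-1]$. Then $|G|\le\pi/2$, and all slopes of $G$ are at least $-3$. Define

$$\Psi(p)=\sum_j\sigma_j|q_j|^2G(\chi_j),\qquad\text{so that }\;|\Psi(p)|\le2\|p\|^2 .$$

In a single iteration,

$$|q_j^+|^2-|q_j|^2=-2\theta s_j^2(\rho\zeta_j^2+\omega_j^2/\rho)+|q_j^+-q_j|^2 .$$

The absolute values of these changes sum to at most $2\theta\phi+\ell^2=3\ell^2$. Hence the change in $\Psi$ over the cycle satisfies

$$
\Delta\Psi\ge\Gamma-5D,\qquad\Gamma=\sum_j\sigma_j|q_j|^2\big(G(\chi_j+\Delta\chi_j)-G(\chi_j)\big),\tag{15}
$$

where $q_j$ and $\chi_j$ now refer to the start of the cycle. Give mode $j$ the weight $b_j=\sigma_j^2|q_j|^2$. By (14), its term in $\Gamma$ is at least $-12hb_j$. We claim that

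$$\Gamma\ge\big(\delta/320-1300h^2\big)E^2.\tag{16}$$

If $h\ge1/100$, this follows from $\Gamma\ge-12hE^2\ge-1200h^2E^2$ and $\delta/320\le32h^2$.

*The case $h<1/100$.* The first iteration has $\rho=\Lambda$ and $H_1=\Lambda\phi/(\Lambda^2\tau)$. By (8) and (12),

$$\sum_jb_j\sin^2\chi_j+\|\hat w\|^2\le4H_1E^2\le4hE^2.\tag{17}$$

Reduce each $\chi_j$ modulo $\pi$ to $[-\pi/2,\pi/2]$, and call mode $j$ *aligned* if $\sin^2\chi_j\le8h$. By (17), the aligned modes have total weight at least $E^2/2$. By (14), throughout the cycle the angle of an aligned mode has absolute value at most

$$\tfrac\pi2\sqrt{8h}+4h\le5\sqrt h\le\tfrac12 .$$

Next we show that

$$h\ge\delta^2/15.\tag{18}$$

The third penalty $\rho=\Lambda/\beta$ satisfies $1/(\Lambda\rho)=\delta^2$. If $\rho\ge1$, then (2) gives $\theta\ge1/\rho$, so $H_3\ge\delta^2$. If $\rho<1$, the second penalty is 1, so $\hat w=0$ at the third iteration. At that iteration, the aligned modes alone give

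$$\Lambda\phi\ge\delta^2(1-h)^2\cos^2(\tfrac12)\,\frac{E^2}{2}\ge\frac{\delta^2E^2}{3},$$

while (12) gives $\Lambda^2\tau\le4\exp(4h)E^2\le5E^2$. Thus $H_3\ge\delta^2/15$, proving (18).

We can now estimate the terms of $\Gamma$ in three groups.

- Along the arc traveled by an aligned mode, (18) gives $G'\ge\delta/(\delta^2+25h)\ge\delta/(40h)$. By (14), its term is at least $b_j\delta/160$. These terms sum to at least $\delta E^2/320$.
- Any other mode with $|\chi_j|\le1/2$ stays in $[-1,1]$, where $G$ is increasing. Its term is nonnegative.
- The remaining modes have $\sin^2\chi_j>1/5$, so by (17) their total weight is at most $20hE^2$. Their terms sum to at least $-240h^2E^2$.

This proves (16).

*Conclusion.* Combining (13), (15), and (16) gives $\Delta\Psi\ge\delta E^2/320-10^5D$. The function

$$V(p)=10^5\|p\|^2-\Psi(p)$$

therefore decreases over each cycle by at least $\delta E^2/320\ge\delta\sigma_1^2\|p\|^2/320$, where $p$ is the iterate at the start of the cycle. Since $V(p)$ lies between $(10^5-2)\|p\|^2$ and $(10^5+2)\|p\|^2$, each cycle multiplies it by at most $1-3\cdot10^{-8}\delta\sigma_1^2$. Finally, $\delta\sigma_1^2=\sqrt\beta\,\Lambda s_1^2$, and the stated bound follows. □
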